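# On the Size and Accuracy of Network Reformulations of Budget-Constrained Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the budget constraint of the *budget-constrained minimum cost flow problem* can be removed by passing to larger ordinary flow networks. In a *reformulation*, the networks may depend arbitrarily on the graph, the capacities, the usage fees, and the budget, but not on the costs. Their flows are mapped affinely to feasible flows, and the best result is returned. For a graph with $m$ edges, unit capacities, and unit fees, we show that every reformulation of total size at most $N\ge m$ misses the optimum by a factor of $\Omega(\sqrt m/\log^6 N)$ for some costs in $\{-1,N^5\}$. Hence, for unrestricted costs, even a performance guarantee of $m^{1/2-\xi}$ requires size $2^{\Omega(m^{\xi/6})}$. The exponent $1/2$ is optimal: every instance has a polynomial-size reformulation with guarantee $\mathcal O(\sqrt m)$. The lower bound is unconditional, but it concerns reformulations and not arbitrary algorithms.

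**Keywords:** minimum cost flow, budget constraint, lower bounds, approximation, extended formulations

## 1. Introduction

In this paper, we consider minimum cost flows in which each edge also charges a *usage fee* per unit of flow and the total fee is limited by a budget. Holzhauser, Krumke, and Thielen [1] solve this problem with $\mathcal O(\log M)$ ordinary minimum cost flow computations, where $M$ bounds the numbers in the input. They also give fully polynomial-time approximation schemes (FPTAS). A strongly polynomial algorithm appears in [2] and a faster FPTAS in [3]. Since ordinary minimum cost flows with polynomially bounded data can now be computed in almost linear time [4], the most direct improvement of [1] would be to build the budget into an auxiliary network, as one does with node capacities. A single flow computation would then replace the search for a Lagrangian multiplier.

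Such transformations have a long history. Klingman [5] and Bixby and Cunningham [6] recognize linear programs that can be turned into pure network problems by linear transformations of the constraints. Allowing arbitrary additional nodes and edges leads to extended formulations [7] and their approximate versions [8]. The usual lower bounds for these do not help here, since our problem is itself a small linear program. The closest work that we know is by Fiorini and Pashkovich [9], who prove exponential lower bounds for formulations by *uncapacitated* networks. Their bounds hold even for bipartite perfect matchings, which a small capacitated network describes, so they do not extend to capacitated networks.

We determine, up to a polylogarithmic factor, how well capacitated networks of polynomial size can simulate one budget constraint. We prove that any family of networks of total size at most $N\ge m$ loses a factor of $\Omega(\sqrt m/\log^6N)$, even if all capacities and fees equal one. Conversely, one network of polynomial size achieves a factor of $\mathcal O(\sqrt m)$ on every instance. Our example needs both directed cycles and costs that are large compared to the networks, and we show that neither can be avoided for unit fees and capacities.

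These results assume that the networks do not depend on the costs and that their flows are translated by fixed affine maps. Some such assumption is necessary, because the problem is solvable in polynomial time. The algorithms in [1] inspect the flows that they compute and choose further costs or combinations accordingly. We show that this step cannot be absorbed into the networks, even if one accepts a very poor approximation. We do not bound the number of adaptive flow computations.

## 2. Preliminaries

### 2.1. Problem Definition

An *instance* consists of a directed multigraph $G=(V,E)$ with $n$ nodes and $m$ edges, a source and a sink, and nonnegative integral capacities $u_e$, fees $b_e$, and budget $B$. Its set $P$ of *feasible flows* consists of all $x\in\mathbb R^E$ that satisfy $0\le x\le u$, flow conservation outside the source and the sink, and $b(x):=\sum_e b_ex_e\le B$. For costs $c\in\mathbb Z^E$, we put $c(x):=\sum_e c_ex_e$ and
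$$\mathrm{OPT}(c):=\min_{x\in P}c(x)\le0 .$$
Identifying the source with the sink does not change $P$, so we regard feasible flows as circulations.

For $F\subseteq E$, we write $x(F):=\sum_{e\in F}x_e$. The *excess* $\mathrm{ex}_v(x)$ is the inflow minus the outflow at $v$. Paths and cycles are directed, and logarithms are binary.

### 2.2. Reformulations

A *network* is a directed multigraph with real supplies and demands and real lower and upper bounds on the edges. A *reformulation* of an instance is a finite family of networks, with sets of flows $Q_1,Q_2,\dots$, together with affine maps $\Phi_i$ such that each *image* $\Phi_i(Q_i)$ is contained in $P$. Its *size* is the total number of nodes and edges. We do not restrict encoding lengths or the time needed for the construction. Infinite bounds can be replaced by finite ones, since each image is a polytope.

Minimizing $c(\Phi_i(z))$ over $z\in Q_i$ is an ordinary minimum cost flow problem. A reformulation has *guarantee* $\alpha\ge1$ for a set of cost vectors if, for each $c$ in this set, some image contains a flow $x$ with $c(x)\le\mathrm{OPT}(c)/\alpha$. If no set is named, we mean $\mathbb Z^E$. The reformulation is *exact* if $\alpha=1$. As in [1, Lemma 3], allowing the budget to be exceeded by some factor improves the guarantee by at most that factor, since the maps can be scaled down.

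### 2.3. Node Potentials

We use the following form of minimum cost flow duality (cf. [10]). In a directed graph with arc capacities $\kappa_a\ge0$ and arc weights $g_a$,
$$\max\Big\{\sum_a g_a\zeta_a:\ \zeta\text{ a circulation},\ 0\le\zeta\le\kappa\Big\}=\min_{\psi}\sum_{a=(p,q)}\kappa_a\big(g_a+\psi(p)-\psi(q)\big)^+, \tag{1}$$
where $\psi$ ranges over all node potentials. For a set or path $W$ of arcs and any numbers or vectors $g_a$, we abbreviate $g_W:=\sum_{a\in W}g_a$.

## 3. Lower Bounds

For even $d\ge2$, let $I_d$ be the following instance on the binary de Bruijn graph. The $n=2^d$ nodes are the binary strings of length $d$. The $m=2n$ edges are the strings of length $d+1$, each leading from its prefix to its suffix. All capacities and fees are $1$, and $B=\sqrt n/2$. The source and the sink are two further isolated nodes, which we ignore. Thus,
$$P=\{x:\ x\text{ a circulation},\ 0\le x\le1,\ x(E)\le B\}.$$

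We show that a small reformulation can route only polylogarithmically many units on a random union of short cycles of total length about $B$. By duality, a network enforces each constraint of $P$ through prices on its arcs. The prices for the budget are spread too thinly to pay for the random cycles locally. The network must therefore generate these cycles in complete laps. During a lap, it can hardly pay the prices for the capacities, so it has to record the edges that it has used in its node potentials. A small network can record a random edge set only by recording a constant fraction of all edges, which exhausts the capacities.

### 3.1. The Structure of a Network

For $X\subseteq V$, let $E_X$ be the set of edges with at least one end outside $X$. The first lemma provides the prices.

**Lemma 1.** *Suppose that the image of a network lies in $P$ and contains a point $x^0$ with $x^0(E_X)\le\eta$. Then there is a directed graph $D$ on the same nodes, with at most twice as many arcs as the network has edges and with capacities $\kappa_a>0$, that can be labeled as follows. Each node $p$ has vectors $f(p)\in\mathbb R^V$ and $\psi(p)\in\mathbb R^E$, and each arc $a=(p,q)$ has vectors $w_a,y_a\in\mathbb R^E_{\ge0}$ and numbers $\bar y_a,\nu_a\ge0$, such that:*

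*(a) All $w_a$ vanish outside $E_X$. For each $x$ in the image, there is a circulation $0\le\zeta\le\kappa$ in $D$ with $x_e-x^0_e\le\sum_a\zeta_aw_{a,e}\le x_e$ for all $e\in E_X$.*

*(b) For $v\notin X$, we have $|f_v(q)-f_v(p)-\mathrm{ex}_v(w_a)|\le\nu_a$, while $f_v\equiv0$ for $v\in X$. Moreover, $\sum_a\kappa_a\nu_a\le\eta$.*

*(c) For all $e\in E$, we have $w_{a,e}\le y_{a,e}+\psi_e(q)-\psi_e(p)$ and $\sum_a\kappa_ay_{a,e}\le1$.*

*(d) Every cycle $Z$ of $D$ satisfies $w_Z(E)\le\bar y_Z$. Moreover, $\sum_a\kappa_a\bar y_a\le B$.*

**Proof.** Let $D$ be the residual graph of a preimage of $x^0$, without the arcs that lie on no cycle. There are vectors $g_a\in\mathbb R^E$ such that the image consists of the points $x^0+\sum_a\zeta_ag_a$ for circulations $0\le\zeta\le\kappa$.

Let $e\in E_X$. Since the image is nonnegative, we always have $-\sum_a\zeta_ag_{a,e}\le x^0_e$. Adding potential differences to the numbers $g_{a,e}$ does not affect such sums. By (1), we may thus assume that their negative parts satisfy $\sum_a\kappa_ag^-_{a,e}\le x^0_e$. Put $w_{a,e}:=g^+_{a,e}$ for $e\in E_X$, put $w_{a,e}:=0$ otherwise, and let $\nu_a:=\sum_{e\in E_X}g^-_{a,e}$. This gives (a) and the bound on $\nu$.

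For a cycle $Z$, the vector $g_Z$ is a multiple of a difference of two points of $P$, so its excesses vanish. Since every arc lies on a cycle, there is, for each $v\notin X$, a potential $f_v$ with $\mathrm{ex}_v(g_a)=f_v(q)-f_v(p)$. All edges at $v$ belong to $E_X$, which yields (b).

Finally, $\sum_a\zeta_aw_a$ is dominated by a point of $P$ for every circulation $0\le\zeta\le\kappa$. Applying (1) to the weights $w_{a,e}$ gives (c), and applying it to the weights $w_a(E)$ gives (d). ∎

Next, we attach a few *marks* to each node of $D$ that locate all sparse differences of the vectors $f(p)$. The proof is a randomized form of the halving argument behind heavy path decompositions [11].

**Lemma 2.** *Let $f(p)\in\mathbb R^V$ be given for at most $N$ nodes $p$, and let $r\ge1$ and $\delta>0$. There are sets $S(p)\subseteq V$ of size at most $4r\log N$ with the following property. If the numbers $|f_v(p)-f_v(q)|$ sum to at most $\delta/2$ after the $r$ largest are removed, then every $v$ with $|f_v(p)-f_v(q)|\ge\delta$ lies in $S(p)\cup S(q)$.*

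**Proof.** Choose $\theta\in[0,\delta)$ and an ordering of $V$ independently and uniformly at random. Replace each $f_v(p)$ by $\lfloor(f_v(p)+\theta)/\delta\rfloor$. Call $v$ *light* for $p$ if, among the nodes that agree with $p$ on all coordinates before $v$, at most half agree with $p$ on $v$. At most $\log N$ coordinates are light for $p$. Hence, the set $S(p)$ of coordinates that are light with probability at least $1/(4r)$ has the required size.

Let $p,q,v$ be as in the statement. The rounded vectors always differ at $v$. With probability at least $1/2$, they differ in at most $r$ coordinates. So $v$ is their first difference with probability at least $1/(2r)$, and in that case it is light for $p$ or for $q$. ∎

### 3.2. Choosing the Cycles

Fix a reformulation of $I_d$ of size at most $N$, where $N\ge m$, and put
$$\lambda:=\lceil\log N\rceil,\quad r:=48\lambda,\quad \ell:=5\lambda^2,\quad \mu:=4r\lambda,\quad K:=r\ell,\quad k:=4K,\quad j:=\lfloor B/k\rfloor,\quad\eta:=N^{-4}.$$
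Note that $\lambda\ge d+1$. Until the proof of Theorem 1, we assume that
$$B\ge C_0\lambda^6 \tag{2}$$
for a sufficiently large absolute constant $C_0$. Then $r\le n^{1/4}$, $j\ge32\lambda$, and $B/2\le jk\le B$.

Call a network *relevant* if its image contains some $x^0$ with $x^0(E_X)\le\eta$ for some $X$ with $|X|\le B$. For each relevant network, fix such a pair $(x^0,X)$ and the labels of Lemma 1. For each $\sigma\in\{2^i:i\in\mathbb Z\}$, fix marks $S_\sigma(p)$ by Lemma 2 with
$$\delta_\sigma:=4n\eta/\sigma .$$
Then $|S_\sigma(p)|\le\mu$. For an arc $a$ with tail $p$, let $S(a)$ be the union of the sets $S_\sigma(p)$ with $\kappa_a/N^3\le\sigma\le\kappa_a$. We have $|S(a)|\le4\lambda\mu$.

Only now do we draw $j$ independent, uniformly random cyclic binary strings of length $k$. The $h$-th string defines a closed walk $T_h$ in $G$. Its windows of length $d$ are the nodes $v_1,\dots,v_k$, and its windows of length $d+1$ are the edges $e_i=(v_i,v_{i+1})$, with indices modulo $k$. Windows that do not overlap are independent and uniform. Let $T$ be the union of these walks. In expressions such as $x(T_h)$ or $E\setminus T$, we identify walks with their edge sets.

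A set $S\subseteq V$ is *spread on $T_h$* if, for every $i$, it contains a node of $T_h$ whose window does not overlap that of $e_i$. Supersets of spread sets are spread. If $S$ is not spread, then $T_h$ visits $S$ only within $2d$ consecutive positions. For each relevant network, we define
$$Y_h:=\sum_{a:\ S(a)\text{ meets }T_h}\kappa_a\bar y_a,\qquad Y'_h:=\sum_{a:\ S(a)\text{ spread on }T_h}\kappa_a\sum_{i=1}^ky_{a,e_i}.$$
We put $R_h:=k$ if $T_h$ meets $X$, and $R_h:=\min\{k,\,2Y_h+8K\lambda Y_h'\}$ otherwise.

**Lemma 3.** *With positive probability, the following hold simultaneously for all relevant networks, all their nodes $p,q$, and all their arcs $a$.*

*(i) The walks $T_1,\dots,T_j$ are node-disjoint simple cycles.*

*(ii) One of the $r$ coordinates of $f(q)-f(p)$ with largest absolute value is not a node of $T$. One of the $r$ largest coordinates of $w_a$ is not an edge of $T$. (Ties are broken in advance.)*

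*(iii) If a set of the form $F=\{e:\psi_e(q)-\psi_e(p)\ge\theta\}$ contains $\ell$ consecutive edges of some $T_h$, then it contains at least $jk/4$ edges of $T$.*

*(iv) $\sum_hR_h=\mathcal O(\lambda^4)$.*

**Proof.** (i) Two distinct node windows are equal with probability $1/n$. For overlapping windows, this follows by exposing their bits from left to right. So (i) fails with probability at most $B^2/(2n)=1/8$.

(ii) A node or edge window overlaps at most $2d$ others of its kind. If $T$ contains a fixed set of $r$ nodes or $r$ edges, then at least $r/(3d)$ pairwise nonoverlapping windows fall into this set. This has probability at most
$$(Br/n)^{r/(3d)}\le n^{-r/(12d)}\le N^{-4}.$$
There are at most $N^2+2N$ sets to consider.

(iii) There are at most $N^2m\le N^3$ nonempty sets $F$. Any $\ell$ consecutive edges include $5\lambda$ independent ones. So a set with $|F|\le m/2$ contains $\ell$ consecutive edges with probability at most $B2^{-5\lambda}\le N^{-4}$. If $|F|>m/2$, the fractions of edge windows of the $j$ walks that lie in $F$ are independent and have mean above $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-j/8}\le N^{-4}$. Under (i), distinct windows give distinct edges.

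(iv) Let $s:=4\lambda\mu=\mathcal O(\lambda^3)$. The walk $T_h$ meets $X$ with probability at most $kB/n$ and meets $S(a)$ with probability at most $ks/n$. Hence, $\mathbb E\,Y_h\le Bks/n$ by Lemma 1(d). Even conditioned on the value of $e_i$, the set $S(a)$ is spread with probability at most $ks/n$. Hence, $\mathbb E\,Y'_h\le k^2s/n$ by Lemma 1(c). Using $n=4B^2$ and (2), we obtain
$$\sum_h\mathbb E\,R_h\le\frac Bk\cdot\frac{k^2B+2Bks+8K\lambda k^2s}{n}=\mathcal O\Big(\lambda^3+\frac{\lambda^{10}}B\Big)=\mathcal O(k\lambda).$$
The variables $R_h/k\in[0,1]$ are independent, and $2^z\le1+z$ on $[0,1]$. Therefore,
$$\mathbb E\,2^{\sum_hR_h/k}\le\exp\Big(\sum_h\mathbb E\,R_h/k\Big)=2^{\mathcal O(\lambda)}.$$
By Markov's inequality, $\sum_hR_h=\mathcal O(k\lambda)=\mathcal O(\lambda^4)$ except with probability $N^{-2}$. There are at most $N$ networks.

The total failure probability is at most $1/8+\mathcal O(1/N)<1$. ∎

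We fix $T$ with these properties.

### 3.3. Bounding the Flow on the Cycles

For an arc $a=(p,q)$ of a relevant network, let
$$\gamma_a:=\sum_{e\in T}\big(y_{a,e}+\psi_e(q)-\psi_e(p)\big).$$
Every summand is nonnegative by Lemma 1(c), and $\gamma_Z=y_Z(T)$ for every cycle $Z$. The next lemma is the main step. It shows that a lap around one cycle $T_h$ is charged to the capacities of all of $T$.

**Lemma 4.** *Let $Z$ be a simple cycle of $D$ and $\sigma$ a power of two with $\nu_Z+w_Z(E\setminus T)\le2\eta/\sigma$. Suppose that $T_h$ avoids $X$ and also avoids $S_\sigma(p_0)$ for some node $p_0$ of $Z$. Let $Z^*$ be the set of arcs $(p,q)$ of $Z$ for which $S_\sigma(p)$ is spread on $T_h$. Then*
$$w_Z(T_h)\le2K\lambda\,\chi_{Z^*}+7Nk^2\delta_\sigma,\qquad\text{where }\ \chi_a:=2y_a(T_h)+\frac{8\gamma_a}{jk}.$$

**Proof.** Write $\delta:=\delta_\sigma$, so that $\nu_Z+w_Z(E\setminus T)\le\delta/(2n)$. Let $W$ be a subpath of $Z$ from $p$ to $q$, possibly all of $Z$. Its *profile* is the nonnegative vector $(w_{W,e_1},\dots,w_{W,e_k})$, indexed by the edges of $T_h$. The profile *jumps* at $v_i$ if its entries at $e_{i-1}$ and $e_i$ differ by more than $2\delta$.

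By Lemma 1(b), we have $|f_v(q)-f_v(p)|\le\delta/(2n)$ for all nodes $v$ outside $T$. By Lemma 3(ii), this bound therefore holds for all but $r$ nodes of $G$. At a jump $v_i$, on the other hand, Lemmas 1(b) and 3(i) give $|f_{v_i}(q)-f_{v_i}(p)|\ge\delta$. Together with Lemma 2, this shows the first of the following facts. The second follows from the second part of Lemma 3(ii).

- **(A)** The profile of $W$ has at most $r$ jumps, and all of them lie in $S_\sigma(p)\cup S_\sigma(q)$.
- **(B)** All but $r$ entries of the profile of a single arc of $Z$ are at most $\delta$.

*Step 1: The $K$-th largest entry $\varphi(W)$ of the profile satisfies*
$$\varphi(W)\le\chi_W+2k\delta. \tag{3}$$
Suppose that $\theta:=\varphi(W)-2k\delta>\chi_W$. The jumps cut $T_h$ into at most $r$ stretches, and entries in the same stretch differ by at most $2k\delta$. One stretch contains $K/r=\ell$ of the $K$ largest entries. Hence, $\ell$ consecutive entries are at least $\theta$.

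Since $y_W(T_h)<\theta/2$, Lemma 1(c) gives $\psi_e(q)-\psi_e(p)\ge\theta/2$ on these edges. By Lemma 3(iii), the same holds on $jk/4$ edges of $T$. Thus, $\gamma_W\ge jk\theta/8$ and $\chi_W\ge\theta$, a contradiction.

*Step 2: The sum $\mathrm{rest}(W)$ of all entries other than the $K$ largest satisfies*
$$\mathrm{rest}(W)\le K\lambda\,\chi_W+|W|k^2\delta. \tag{4}$$
We use the accounting familiar from merging frequent-item summaries [12]. Split $W$ into two subpaths $W_1$ and $W_2$. After deleting the at most $2K$ positions that hold the $K$ largest entries of their profiles, the profile of $W$ sums to at most $\mathrm{rest}(W_1)+\mathrm{rest}(W_2)$. The same is then true after deleting its own $2K$ largest entries instead. Hence,
$$\mathrm{rest}(W)\le\mathrm{rest}(W_1)+\mathrm{rest}(W_2)+K\varphi(W).$$
Now halve $W$ recursively down to single arcs. There are fewer than $|W|$ splits on at most $\lambda$ levels. On each level, the values $\chi$ of the split paths sum to at most $\chi_W$. By (B), a single arc has rest at most $k\delta$. Inequality (4) follows from (3) and $2K+1\le k$.

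*Step 3: Cutting $Z$ into laps.* Traverse $Z$ from $p_0$, and let $p_0,p_1,\dots,p_J=p_0$ be the nodes whose marks $S_\sigma$ are not spread on $T_h$. By (A), the part of $Z$ from $p_0$ to $p_i$ jumps only at nodes of $S_\sigma(p_i)$, and these lie within $2d$ consecutive positions. So all but $2d$ entries of its profile are within $2k\delta$ of a common value $z_i$. We take $z_0=0$. Since the profile of $Z$ has no jumps, we can take $z_J=w_Z(T_h)/k$.

Let $W_i$ be the path from $p_{i-1}$ to $p_i$ without its first arc. These possibly empty paths partition $Z^*$. By (B), all but $4d+r\le K$ entries of the profile of $W_i$ are at least $z_i-z_{i-1}-5k\delta$. Since $k-2K=k/2$, we get
$$\mathrm{rest}(W_i)\ge\tfrac k2\,(z_i-z_{i-1}-5k\delta).$$
Summing over $i$ and using (4) and $J\le|Z|\le N$ gives
$$\tfrac12w_Z(T_h)\le K\lambda\,\chi_{Z^*}+\tfrac72Nk^2\delta.\qquad∎$$

We can now prove the lower bound.

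**Theorem 1.** *Let $N\ge m$ and $M\ge N^5$ be integers. For every reformulation of $I_d$ of size at most $N$, there are costs $c\in\{-1,M\}^E$ such that $\mathrm{OPT}(c)\le-B/2$, while every flow $x$ in the images has $c(x)\ge-\mathcal O(\log^6N)$. In particular, the guarantee for costs in $\{-1,M\}^E$ is*
$$\Omega\big(\sqrt m/\log^6N\big).$$

**Proof.** If (2) fails, the costs $c\equiv-1$ suffice, since then $\mathrm{OPT}(c)=-B>-C_0\lambda^6$. So assume (2), and let $c_e:=-1$ on $T$ and $c_e:=M$ elsewhere. One unit of flow on each $T_h$ is feasible, so $\mathrm{OPT}(c)\le-jk\le-B/2$.

Let $x$ lie in the image of one of the networks and satisfy $c(x)<0$. It suffices to show that $x(T)=\mathcal O(\lambda^6)$. We have $x(E\setminus T)\le B/M\le\eta$, so the network is relevant. We use the set $X$ and the labels that were fixed for it before $T$ was drawn.

Decompose the circulation $\zeta$ of Lemma 1(a) into flows on at most $2N$ simple cycles $Z$. Round each flow value down to a power of two $\sigma_Z$. Then $\sum_{Z\ni a}\sigma_Z\le\kappa_a$ for each arc $a$, and Lemma 1(a) and (b) give
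$$\sum_Z\sigma_Z\big(\nu_Z+w_Z(E\setminus T)\big)\le2\eta .$$
So every pair $(Z,\sigma_Z)$ satisfies the first hypothesis of Lemma 4.

Let $\Gamma_h$ be the sum of $\sigma_Z\gamma_a$ over all $Z$ and all arcs $a=(p,q)$ of $Z$ for which $S_{\sigma_Z}(p)$ meets $T_h$. A set of marks meets at most $\mu$ of the disjoint cycles $T_h$. Hence, by Lemma 1(c),
$$\sum_h\Gamma_h\le\mu\sum_Z\sigma_Z\,y_Z(T)\le\mu jk. \tag{5}$$

Consider a cycle $T_h$ that avoids $X$. By Lemma 1(a),
$$x(T_h)\le\eta+2\sum_Z\sigma_Zw_Z(T_h).$$
If $S_{\sigma_Z}(p)$ meets $T_h$ for all nodes $p$ of $Z$, we use the bound $w_Z(T_h)\le\bar y_Z$ of Lemma 1(d). Otherwise, we use Lemma 4.

To sum these bounds, fix an arc $a=(p,q)$. The cycles through $a$ with $\sigma_Z<\kappa_a/N^3$ have total value at most $2\kappa_a/N^2$. All other cycles through $a$ satisfy $S_{\sigma_Z}(p)\subseteq S(a)$ and have total value at most $\kappa_a$. Consequently,
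$$\sum_Z\sigma_Zw_Z(T_h)\le\Big(Y_h+\frac{2B}{N^2}\Big)+4K\lambda\Big(Y_h'+\frac{2k}{N^2}\Big)+\frac{16K\lambda}{jk}\Gamma_h+56N^2k^2n\eta .$$
Since also $x(T_h)\le k$, we conclude that
$$x(T_h)\le R_h+\frac{32K\lambda}{jk}\Gamma_h+\mathcal O(k^2/N).$$
This holds for cycles that meet $X$ as well, because they have $R_h=k$. We sum over $h$ and use Lemma 3(iv), inequality (5), and $jk^2\le B^2\le N$. This yields
$$x(T)\le\mathcal O(\lambda^4)+32K\lambda\mu+\mathcal O(1)=\mathcal O(\lambda^6).\qquad∎$$

Taking for $N$ the larger of $m$ and the size of the reformulation, we obtain the following.

**Corollary 1.** *Fix $\xi\in(0,\frac12]$ and let $d$ be sufficiently large. Every reformulation of $I_d$ with guarantee $m^{1/2-\xi}$ has size $2^{\Omega(m^{\xi/6})}$. If the guarantee is required only for costs of absolute value at most $M$, where $M\ge m^5$, the size is at least $\min\{M^{1/5},\,2^{\Omega(m^{\xi/6})}\}$.* ∎

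## 4. Upper Bounds

We now show that the exponent $1/2$ in Theorem 1 is optimal. We assume that $m\ge2$, that all capacities are positive, and that no node is isolated. We also assume that $B>0$, since otherwise it suffices to delete the edges with positive fee.

Our tool is the classical time expansion with temporally repeated flows of Ford and Fulkerson [13]. If fees are read as transit times, the total fee is the amount of flow in transit, as in Orlin's work on dynamic flows [14]. We control this amount by a separate depot at each node.

**Lemma 5.** *Let $G$ have capacities $u_e\ge0$, integral transit times $\tau_e\ge0$, and depot sizes $A_v\ge0$, and let $\Theta>L\ge1$ be integers. There is a network of size $\mathcal O(m\Theta)$ with a linear map whose image has the following properties.*

*(a) It consists of circulations $0\le x\le u$ with $\sum_e\tau_ex_e\le\sum_vA_v$.*

*(b) It contains $(1-L/\Theta)x$ whenever $x\le u$ is a sum of flows $x_C$ on rooted simple cycles $C$ with $\tau(C)\le L$ such that $\sum_{C\text{ rooted at }v}x_C\tau(C)\le A_v$ for all $v$.*

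**Proof.** We take the circulations in the following network on the nodes $(v,i)$ with $0\le i<\Theta$. Each edge $e=(v,v')$ has a copy of capacity $u_e$ from $(v,i)$ to $(v',i+\tau_e)$ whenever both nodes exist. There are uncapacitated *waiting edges* from $(v,i)$ to $(v,i+1)$, and a *return edge* of capacity $A_v$ from $(v,\Theta-1)$ to $(v,0)$. The map sums the flow on the copies of each edge and divides by $\Theta$.

The result is a circulation with $x\le u$. The flow-weighted time increments of a circulation sum to zero, and only return edges go back in time. This gives (a).

For (b), let $C$ be rooted at $v$. At each time $i=0,\dots,\Theta-L-1$, send $x_C$ units from $(v,i)$ once around $C$. These trips use each copy of an edge at most once, and at most $\tau(C)$ of them are under way at any time. We obtain a circulation by putting $x_C\tau(C)$ units on the return edge of $v$ and keeping the units that are not under way on its waiting edges. Summing over all $C$ proves (b). ∎

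### 4.1. General Graphs

We split the cycles of a flow into two classes. A cycle that uses much capacity relative to its fee can be paid for from fixed depots along its edges. For the other cycles, we can afford to merge all constraints into one.

**Theorem 2.** *Every instance has a reformulation with guarantee $36\sqrt m$ that consists of one network of size $\mathcal O(m^4\log m)$.*

**Proof.** Scale the fees so that $B=1$, and put
$$\rho_e:=1/u_e,\qquad\beta_e:=b_e+\rho_e/m,\qquad\beta^*_e:=b_e+\rho_e .$$
Every $x\in P$ satisfies $\sum_e\beta_ex_e\le2$. Decompose $x$ into flows $x_C$ on simple cycles. Write $x=x'+x''$, where $x'$ collects the cycles with $\rho(C)>\sqrt m\,\beta(C)$. We construct two networks, neither of which depends on $x$.

*The first network has its image in $5P$, and this image contains $x'/(4\sqrt m)$.* We say that $C$ lies in *band* $h\in\mathbb Z$ if $m^{h-1}<\beta(C)\le m^h$. Since $\beta(C)\in[\beta_e,m\beta_e]$ for some edge $e$, only $\mathcal O(m)$ bands are needed. Put $u^h_e:=\min\{u_e,2m^{1-h}\}$ if $\beta_e\le m^h$, and $u_e^h:=0$ otherwise. The cycles of band $h$ carry at most $u^h_e$ units on $e$. As $\beta_e\le m^h$ implies $m^{-h}\le mu_e$, we have
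$$\sum_hu^h_e\le3u_e+2u_e(m^{-1}+m^{-2}+\cdots)\le5u_e. \tag{6}$$
For each band, apply Lemma 5 with capacities $u^h$, $L=2m^2$, $\Theta=2L$, and
$$\tau_e:=\lceil m^{2-h}\beta_e\rceil,\qquad A_v:=m^{2-h}\sum_{e\text{ leaving }v}\frac{u_e^h}{mu_e}.$$
Take the disjoint union of these networks and add their maps. By Lemma 5(a), band $h$ contributes a total fee of at most $\sum_eu^h_e/(mu_e)$. By (6), the image lies in $5P$.

A cycle $C$ of band $h$ has $\tau(C)\le2m^{2-h}\beta(C)\le L$. If it belongs to $x'$, then, for each $e\in C$, we root the fraction $\rho_e/\rho(C)$ of its flow at the tail of $e$. In band $h$, the edge $e$ then causes a depot load of
$$\sum_{C\ni e}x_C\frac{\rho_e}{\rho(C)}\tau(C)\le\frac{2m^{2-h}}{\sqrt m}\cdot\frac{u^h_e}{u_e}.$$
After division by $2\sqrt m$, these loads fit into the depots. Lemma 5(b) shows that the image contains $x'/(4\sqrt m)$.

*The second network has its image in $P$, and this image contains $x''/(16\sqrt m)$.* Here, we use the rounding known from restricted shortest paths [15]. There are $\mathcal O(m\log m)$ integers $h$ for which $2^{h-1}<\beta^*(C)\le2^h$ can hold for a simple cycle $C$. For each such $h$ and each node $o$, create nodes $(v,i)$ with $0\le i\le2m$. Give each edge $e=(v,v')$ uncapacitated copies from $(v,i)$ to $(v',i+\lceil m\beta_e^*/2^h\rceil)$. One unit on such a copy is mapped to $2^{-h-1}$ units on $e$. Join a common source to $(o,0)$ and all nodes $(o,i)$ to a common sink, and allow a total flow of at most one.

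This network is acyclic. Each path from the source to the sink describes a closed walk of $\beta^*$-length at most $2^{h+1}$. Hence, each point $\hat x$ of the image is a circulation with $\sum_e\beta_e^*\hat x_e\le1$, and so it lies in $P$.

Conversely, a simple cycle with $2^{h-1}<\beta^*(C)\le2^h$ has rounded length at most $2m$. Producing $x_C$ units on it takes $2^{h+1}x_C\le4\beta^*(C)x_C$ units of network flow. The cycles of $x''$ satisfy $\beta^*(C)\le2\sqrt m\,\beta(C)$, so $x''$ takes at most $16\sqrt m$ units in total.

Finally, let $\Phi'$ and $\Phi''$ be the two maps. On the disjoint union of the two networks, the image of $(\Phi'+4\Phi'')/9$ lies in $P$ and contains $x/(36\sqrt m)$. ∎

Time expansion also shows that the term $M^{1/5}$ in Corollary 1 cannot be replaced by a superpolynomial function of $M$.

**Corollary 2.** *Let all fees and the budget be at most $M$, and let $\varepsilon\in(0,1)$. There is one network of size $\mathcal O(mn^2M^3/\varepsilon)$ with guarantee $1/(1-\varepsilon)$ for integral costs of absolute value at most $M$.*

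**Proof.** Delete the edges that lie on no cycle, and choose a center in each strongly connected component. Take the network of Lemma 5 with $\tau=b$, $L=nM$, and $\Theta=\lceil5BL^2/\varepsilon\rceil$. Replace its return edges by a single edge of capacity $B$ that is entered from all nodes $(v,\Theta-1)$ and left towards all nodes $(v,0)$. Map one unit on these connecting edges to $1/\Theta$ units on a fixed simple path from $v$ to its center and from the center to $v$, respectively. The image then consists of circulations and lies in $(1+2L/\Theta)P$.

As in Lemma 5(b), the image contains a flow of cost at most $(1-L/\Theta)\mathrm{OPT}(c)+2BL/\Theta$. It also contains the zero flow, which settles the case $\mathrm{OPT}(c)=0$. Otherwise, $\mathrm{OPT}(c)\le-1/L$, because a negative cycle can carry $1/L$ units. After dividing the map by $1+2L/\Theta$, the cost is thus at most $(1-5BL^2/\Theta)\mathrm{OPT}(c)\le(1-\varepsilon)\mathrm{OPT}(c)$. ∎

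### 4.2. Acyclic Graphs

If $G$ is acyclic, every cycle that arises by identifying the source with the sink passes through the merged node. We can therefore place the entire budget in one depot. With $\tau=b$, $L=nb_{\max}$, and $\Theta=\lceil L/\varepsilon\rceil$, where $b_{\max}\ge1$ bounds the fees, Lemma 5 gives guarantee $1/(1-\varepsilon)$ with size $\mathcal O(mnb_{\max}/\varepsilon)$ for all costs. So Theorem 1 has no analogue on acyclic graphs with unit fees. Exact reformulations, however, remain large.

**Corollary 3.** *There are acyclic instances with $m$ edges, capacities in $\{1,2\}$, and fees in $\{0,1\}$ for which every exact reformulation has size $2^{\Omega(m^{1/12})}$.*

**Proof.** For each node $v$ of $I_d$, create a path from the source through two new nodes $v^+$ and $v^-$ to the sink, with capacities $2$ and fees $0$. For each edge $(v,v')$ of $I_d$, add an edge from $v^+$ to $(v')^-$ with capacity and fee $1$. Keep the budget $B$. The feasible flows of value $2n$ form a face, and restricting them to the added edges gives exactly the feasible flows of $I_d$.

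In an exact reformulation, every vertex of this face lies in some image. In each network, the preimage of the face is empty or a face of the set of flows, and the latter is obtained by fixing some edges at their bounds. This yields an exact reformulation of $I_d$ of no larger size, and Corollary 1 with $\xi=1/2$ applies. ∎

## 5. Conclusion

In this paper, we showed that the best worst-case guarantee of polynomial-size network reformulations of the budget-constrained minimum cost flow problem lies between $\Omega(\sqrt m/\log^6m)$ and $\mathcal O(\sqrt m)$. The lower bound holds for unit capacities and fees, and even if the best of many networks may be chosen. Thus, logarithmically many adaptive flow computations solve the problem exactly [1], while $2^{m^{o(1)}}$ fixed networks of size $2^{m^{o(1)}}$ with affine maps cannot guarantee a factor of $m^{1/2-\xi}$ for all costs. We leave open the correct power of the logarithm, and whether the lower bound extends from networks to arbitrary totally unimodular programs.

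## References

[1] M. Holzhauser, S. O. Krumke, C. Thielen, On the complexity and approximability of budget-constrained minimum cost flows, arXiv:1607.02282 (2016).

[2] M. Holzhauser, S. O. Krumke, C. Thielen, Budget-constrained minimum cost flows, Journal of Combinatorial Optimization 31 (2016).

[3] M. Holzhauser, S. O. Krumke, A generalized approximation framework for fractional network flow and packing problems, arXiv:1612.05474 (2016).

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, arXiv:2203.00671 (2022).

[5] D. Klingman, Finding equivalent network formulations for constrained network problems, Management Science 23 (1977).

[6] R. E. Bixby, W. H. Cunningham, Converting linear programs to network problems, Mathematics of Operations Research 5 (1980).

[7] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991).

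[8] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Mathematics of Operations Research 40 (2015).

[9] S. Fiorini, K. Pashkovich, Uncapacitated flow-based extended formulations, arXiv:1306.3119 (2013).

[10] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, Network Flows, Prentice Hall, 1993.

[11] D. D. Sleator, R. E. Tarjan, A data structure for dynamic trees, Journal of Computer and System Sciences 26 (1983).

[12] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi, Mergeable summaries, ACM Transactions on Database Systems 38 (2013).

[13] L. R. Ford, D. R. Fulkerson, Constructing maximal dynamic flows from static flows, Operations Research 6 (1958).

[14] J. B. Orlin, Minimum convex cost dynamic network flows, Mathematics of Operations Research 9 (1984).

[15] R. Hassin, Approximation schemes for the restricted shortest path problem, Mathematics of Operations Research 17 (1992).
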